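# The Cost of the Bulletin Board: Communication Lower Bounds for Locally Private $k$-Core Decomposition, Low Out-Degree Ordering, and Densest Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally edge differentially private (LEDP) algorithms compute graph statistics without a trusted curator. In the LEDP algorithms of Dhulipala, Liu, Raskhodnikova, Shi, Shun, and Yu (FOCS 2022), each node uploads polylogarithmically many bits but reads a public bulletin board for free. We count every bit exchanged between the curator and each node, and show that the board hides a nearly quadratic cost.

First, we determine the trade-off between communication and error for core numbers, low out-degree orderings, and densest subgraphs. Fix $\varepsilon\in(0,1]$ and a multiplicative factor above $2$. For $\delta\le 1/n$ and additive error $\zeta$ between $\operatorname{polylog} n$ and $n/\operatorname{polylog} n$, each problem takes $\widetilde\Theta(n^2/\zeta)$ bits under $(\varepsilon,\delta)$-LEDP. The lower bound allows any number of rounds.

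Then, we show that computing a single number is already expensive. Suppose each node's replies are purely $\varepsilon$-private in its own adjacency list, with $\varepsilon\le1$. Estimating the degeneracy or the maximum density, with polylogarithmic multiplicative and additive error, then takes $n^2/\operatorname{polylog} n$ bits. This cost is incurred on forests.

## 1 Introduction

Core numbers, low out-degree orderings, and densest subgraphs describe the well-connected parts of a network. Dhulipala et al. [DLR+22] gave the first algorithms for these problems in the local model of edge privacy. In this model, each node keeps its adjacency list and answers the queries of an untrusted curator. Their algorithms have constant multiplicative error and additive error $O(\log^3 n/\varepsilon)$. The basic one runs for $O(\log^2 n)$ rounds, and a node sends at most one bit per round.

These message sizes count only one direction. After every round, the curator posts the levels of all $n$ nodes on a bulletin board. Delivering the board to everyone takes at least $n^2$ bits, however sparse the graph is.

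A small example shows why this is hard to avoid. Consider two nodes of the same large degree, one inside a dense cluster and one at the center of a star. They can be told apart by counting their high-degree neighbors. The curator knows which nodes have high degree, and each node knows its neighbors. However, a node that requests only the entries it needs discloses its edges.

This does not rule out a cleverer protocol. Nodes could send private sketches, either endpoint could report on an edge, and the curator could adaptively focus on promising nodes. We prove that nearly quadratic communication is nevertheless necessary for polylogarithmic error.

Our bounds concern information-theoretic privacy, and they charge a broadcast once per recipient. They do not cover computational private information retrieval, a trusted board that hides reads, or direct links between nodes.

**Outline.** Section 2 defines the model, and Section 3 states the results. Section 4 proves the trade-off for the three problems of [DLR+22]. Section 5 treats degeneracy and maximum density. Section 6 proves the general decoupling theorem used in Section 4.

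**Related Works.**

*Private cores and densest subgraphs.* Core numbers can now be computed under LEDP with purely additive error $O(\log n/\varepsilon)$ [DHL+25]. Dinitz et al. [DKLV25] removed the multiplicative error for densest subgraph under approximate privacy. Known lower bounds concern accuracy. Logarithmic error is necessary for core numbers [HSZ24] and densest subgraphs [FZ27], and one-round core decomposition without multiplicative error needs error $\Omega(\sqrt n)$ [HSZ24]. The interactive lower bounds for subgraph counting [ELRS25, CP26] also concern accuracy. We know of no earlier superlinear communication lower bound for the LEDP problems studied here.

*Download cost.* Imola, Murakami, and Chaudhuri [IMC22] identified downloads as the bottleneck in locally private triangle counting and gave algorithms that reduce them. Patel, Persiano, and Yeo [PPY19] proved lower bounds for retrieving a record with differential privacy. In our setting no particular record has to be retrieved, and every private bit is known to two parties.

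*Techniques.* Section 6 builds on the symmetric strong data processing inequality of Liu, Cuff, and Verdú [LCV17] and its use for correlation estimation by Hadar et al. [HLPS19]. The tensorization step in Lemma 6.3 comes from that work. Simulating a private party from a noisy copy of one bit is an idea from [KOV15]. Section 5 uses the conditioning argument behind correlation rounding [RT12] and the convexity proof of Sidorenko's inequality for complete bipartite graphs.

## 2 Preliminaries

### 2.1 Graph Definitions

Graphs have node set $V=[n]$, and $N(v)$ is the adjacency list of $v$. The *core number* $k(v)$ is the largest minimum degree of a subgraph containing $v$. The *degeneracy* is $d=\max_v k(v)$. The *density* of a nonempty set $S$ is $e(S)/|S|$, where $e(S)$ counts the edges inside $S$. The maximum density is $D^*\le d$.

**Definition 2.1 ($(\phi,\zeta)$-Approximations [DLR+22]).** The *three problems* ask for:

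- estimates with $k(v)-\zeta\le\hat k(v)\le\phi k(v)+\zeta$ for all $v$;
- an ordering in which every node has at most $\phi d+\zeta$ later neighbors;
- a set of density at least $D^*/\phi-\zeta$.

### 2.2 Local Edge Differential Privacy (LEDP)

**Definition 2.2 (Protocol).** All parties share free public coins $\omega$. In each step, the curator uses $\omega$ and the transcript $\Pi$ so far to deliver a bit to one node, request a bit from one node, or halt with an output.

The *history* $\tau_v$ records the bits delivered to and sent by $v$, as a string over four symbols. The law of a reply of $v$ depends on $\omega$, $N(v)$, and $\tau_v$. The *cost* is the number of bits exchanged, which may have any finite bound.

Nodes with private memory are covered by conditioning on their histories. Given $\omega$, let $f_v(\tau;x)$ be the product of the probabilities of the replies in $\tau$ when $v$ holds the list $x$. A transcript that follows the curator's strategy has probability
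$$\prod_v f_v(\tau_v;x_v).$$
This holds even when the lists $x_v$ do not come from a common graph.

**Definition 2.3 (Privacy).** A protocol is *$(\varepsilon,\delta)$-LEDP* if
$$\Pr\nolimits_G[(\omega,\Pi)\in\mathcal E]\le e^\varepsilon\Pr\nolimits_{G'}[(\omega,\Pi)\in\mathcal E]+\delta$$
for all events $\mathcal E$ and all graphs $G,G'$ that differ in one edge. It is *node-wise $\varepsilon$-private* if $f_v(\tau;x)\le e^\varepsilon f_v(\tau;x')$ for all $\omega,v,\tau$ and all lists $x,x'$ that differ in one element.

With $\delta=0$, the first condition is that of [DLR+22]. The second implies $(2\varepsilon,0)$-LEDP, and the local algorithms of [DLR+22] satisfy it.

### 2.3 Tools

Entropy $H$, mutual information $I$, and divergence $\mathrm{KL}$ are measured in nats. A protocol is *soft* if every reply probability lies in $[1/3,2/3]$.

**Lemma 2.4.** Run a soft or node-wise private protocol on lists $x_u$, and fix alternative lists $x'_u$. Stop each ratio $f_u(\tau_u;x'_u)/f_u(\tau_u;x_u)$ at its own stopping time. The product of the stopped ratios over any fixed set of nodes has expectation $1$.

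*Proof.* At most one factor changes in a step, and it is multiplied by a variable of conditional mean $1$. ∎

## 3 Our Contributions and Technical Overview

The curator can save communication by sending a random sample of the board. This routine modification of [DLR+22] gives our benchmark.

**Theorem 3.1 (Sampling the Board).** Fix $\eta\in(0,1)$. There is a constant $c_\eta$ such that, for $\varepsilon\in(0,1]$ and $c_\eta\ln^3 n/\varepsilon\le\zeta\le n$, an $(\varepsilon,0)$-LEDP protocol gives $(2+\eta,\zeta)$-approximations to all three problems with probability $1-1/n$. It is node-wise $\varepsilon$-private and has expected cost $O(n^2\log^6 n/(\varepsilon\zeta))$.

Our first main result shows that sampling is essentially optimal.

**Theorem 3.2 (Core Numbers, Orderings, and Densest Subgraphs).** There is an absolute constant $c>0$ for which the following holds. Let $\phi\ge1$ and $\zeta\ge\ln n$. Suppose an $(\varepsilon,\delta)$-LEDP protocol gives a $(\phi,\zeta)$-approximation to one of the three problems with probability $2/3$ on every graph. Then, on some graph of maximum degree $O(\phi\zeta)$, its expected cost is at least
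$$\frac{c\,n^2}{\phi^6e^{4\varepsilon}\,\zeta\ln^2 n}-\delta n^2-n.$$

Fix $\varepsilon\in(0,1]$ and $\phi>2$, and let $\delta\le1/n$. The two theorems give complexity $\widetilde\Theta(n^2/\zeta)$ for all $\zeta$ from a large multiple of $\log^3 n$ to a small multiple of $n/\log^2 n$. Without privacy, the hard graphs can be uploaded in $O(n\zeta\log n)$ bits.

Theorem 3.2 uses the fact that the output describes many nodes. One might hope to compute a single statistic much more cheaply. Our second main result rules this out for node-wise private protocols.

**Theorem 3.3 (Degeneracy and Maximum Density).** There are absolute constants $c_1,D_0$ for which the following holds. Let $\varepsilon\le1$, let $D\ge D_0$ be an integer, and let $n\ge D^{c_1}$. Suppose a node-wise $\varepsilon$-private protocol distinguishes forests from graphs with $D^*\ge D/4$ with probability $2/3$. Then its expected cost on some forest is at least $n^2/D^{c_1}$.

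An estimate of $d$ or $D^*$ with multiplicative error $\phi$ and additive error $\zeta$ makes this distinction for some $D=O(\phi(\phi+\zeta))$. Polylogarithmic errors therefore require $n^2/\operatorname{polylog} n$ bits. Without privacy, $O(n\log n)$ bits recognize forests: collect the degrees, and collect the lists only if there are fewer than $n$ edges. We do not optimize $c_1$, and we leave open whether Theorem 3.3 extends to all $(\varepsilon,\delta)$-LEDP protocols.

To prove Theorem 3.3, we plant a small dense graph in a random forest. Privacy makes each node's likelihood close to a mixture of products. Low communication makes the factors at the two ends of a potential edge nearly uncorrelated. Convexity then shows that planting barely lowers the probability of a typical transcript.

Finally, we describe the general theorem behind Theorem 3.2. In a *block model*, nodes receive i.i.d. types $\sigma_v$ from a finite set. Each edge $uv$ then appears independently with probability $W(\sigma_u,\sigma_v)\le q$. Put $w(a)=\mathbb E\,W(a,\sigma_1)$.

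Let $P$ be the law of $(\sigma,\omega,\Pi)$ when the protocol runs on this graph. Let $Q$ be the law when each node $v$ instead receives an independent fake list, which contains each other node independently with probability $w(\sigma_v)$. Under $Q$, a type affects the transcript only through its expected degree.

**Theorem 3.4 (Decoupling).** If a soft $(\varepsilon,\delta)$-LEDP protocol takes at most $n^3$ steps and has expected cost $C$ under $P$, then
$$\mathrm{KL}(P\|Q)=O\big(1+e^{4\varepsilon}q\,(C+n+\delta n^2)\log n\big).$$

Thus a communicated bit buys only about $q$ bits of information about the types, beyond what the degrees reveal. The main difficulty is that only the whole transcript is assumed private, so the privacy losses of two endpoints may be large and cancel. We show that each such cancellation must itself be paid for with communication.

## 4 Core Decomposition, Low Out-Degree Ordering, and Densest Subgraph

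### 4.1 Detailed Algorithm

Set $\psi=\eta/14$, $L=\lfloor\log_{1+\psi}n\rfloor+1$, and $\rho=c_\eta\ln^3 n/(\varepsilon\zeta)$. All nodes start active. For $j=0,\dots,L$, group $j$ has threshold $k_j=(1+\psi)^j\zeta/2$ and consists of $L$ phases. Each phase proceeds as follows.

1. The curator samples each active node with probability $\rho$ and sends the sample $R$ to every active node.
2. Each active node $v$ reports whether $|N(v)\cap R|+\mathrm{Lap}(2L(L+1)/\varepsilon)\ge(1+\psi/2)\rho k_j$.
3. Nodes that report "no" are removed.

### 4.2 Privacy, Approximation, and Cost

*Proof of Theorem 3.1.* By the Laplace mechanism and composition, each node is $\varepsilon/2$-private. There are $O(\log^2 n)$ phases, each of expected cost $O(\rho n^2\log n)$.

For large $c_\eta$, Chernoff and Laplace tail bounds give the following with probability $1-1/n$. In every phase, nodes with at least $(1+\psi)k_j$ active neighbors stay, and nodes with fewer than $k_j$ leave. In particular, every node eventually leaves.

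*Core numbers.* If $v$ leaves in group $j$, set $\hat k(v)=(1+\psi)k_j$. No subgraph of minimum degree at least $\hat k(v)$ has lost a node by then, so $k(v)\le\hat k(v)$.

For the other direction, let $B$ be the set of active nodes with core number below $k_j/(2+2\psi)$. Orient the edges along an exact minimum-degree peeling order. Out-degrees are at most core numbers, and every active edge touching $B$ is directed out of a node of $B$. The active degrees in $B$ therefore sum to at most $k_j|B|/(1+\psi)$.

Each phase of group $j$ thus shrinks $B$ by a factor $1+\psi$, and $B$ is empty when the group ends. Hence $\hat k(v)\le\max\{\zeta,\,2(1+\psi)^3k(v)\}$, and $2(1+\psi)^3\le2+\eta$.

*Ordering.* Ordering by removal time gives $v$ at most $\hat k(v)$ later neighbors.

*Densest subgraph.* Let $j$ be the last group that some node survives. If there is none, then $D^*\le\zeta$ and any set works. Otherwise, some phase of group $j$ retains at least a $1/(1+\psi)$ fraction of its active set. That active set has density at least $k_j/(2+2\psi)$, while $D^*\le d\le(1+\psi)^2k_j$. ∎

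### 4.3 Hard Instances

We may assume that the bound in Theorem 3.2 is positive. Then $n\ge\phi^6e^{4\varepsilon}\zeta\ln^2 n/c$. For a large constant $C_0$, put
$$\beta=\frac1{100\phi},\qquad D=\frac{C_0\zeta}{\beta},\qquad q=\frac{D}{\beta^2n}.$$
Taking $c$ small ensures that $q\le1$ and that $\beta^3n$ is large.

Types $0,1,2$ have probabilities $p_0=1-\beta-\beta^2$, $\beta$, and $\beta^2$. Let $V_a$ be the set of nodes of type $a$, and let $V_+=V_1\cup V_2$. We use two symmetric kernels, with unlisted entries equal to zero.

- **Model A** (core numbers and densest subgraph): $W(2,2)=D/(\beta^2n)$ and $W(0,1)=D/(p_0n)$.
- **Model B** (ordering): $W(1,2)=D/(\beta n)$ and $W(0,1)=(1-\beta)D/(p_0n)$.

In both models, $w(1)=w(2)=D/n$. Call $T\subseteq V_+$ *enriched* if
$$|T\cap V_2|\ge\max\{2\beta|T|,\ \beta^3n\}.$$

**Lemma 4.1.** For each problem, there is a rule that computes a set $T\subseteq V_+$ from $V_+$ and the output, with the following property. With probability $1-1/n$ over the model, the graph has maximum degree $O(D)$ and every correct output gives an enriched $T$.

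*Proof.* Chernoff and union bounds give all the following with probability $1-1/n$.

1. Each $|V_a|$ is within $1\%$ of its mean. Each node of type $a$ has $(1\pm0.1)\,nW(a,b)\Pr[\sigma_1=b]$ neighbors of type $b$.
2. Every nonempty set of $a\le\beta^3n$ nodes spans fewer than $\beta Da$ edges. The mean is at most $\beta Da/2$, so each of the at most $n^a$ sets fails with probability at most $e^{-\beta Da/6}$.
3. In Model B, any $A\subseteq V_2$ and $B\subseteq V_1$ with $|A|\ge|V_2|/4$ and $|B|\ge0.2\beta n$ are joined by at least $0.1D|A|$ edges. The mean is at least $0.2D|A|$, so each of the $2^{O(\beta n)}$ pairs fails with probability $e^{-\Omega(\beta^2nD)}$.

*Core numbers.* Nodes of $V_2$ have core number at least $0.9D$. Nodes of $V_0$ have degree at most $2\beta D$, so nodes of $V_1$ have core number at most $2\beta D$. Thus $T=\{v\in V_+:\hat k(v)\ge D/2\}$ equals $V_2$.

*Densest subgraph.* We have $D^*\ge0.45D$, so a correct output $S$ has density at least $44\beta D$. At most $2\beta D|S|$ of its edges touch $V_0$. Hence $S_2=S\cap V_2$ spans at least $42\beta D|S|$ edges. The degree bound $1.1D$ gives $|S_2|\ge2\beta|S|$, and item 2 gives $|S_2|>\beta^3n$. Take $T=S\cap V_+$.

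*Ordering.* The order $V_0,V_1,V_2$ shows that $d\le2\beta D$. A correct ordering therefore has out-degree at most $0.03D$. Let $T$ be the last $\lfloor|V_+|/4\rfloor$ nodes of $V_+$ in that ordering.

Then $|T\cap V_1|\ge0.2\beta n$, and each node of $V_2\setminus T$ has at most $0.03D$ neighbors in $T$. Item 3 forces $|V_2\setminus T|<|V_2|/4$. So $|T\cap V_2|\ge0.74\beta^2n$, whereas $2\beta|T|\le0.52\beta^2n$. ∎

### 4.4 The Lower Bound

*Proof of Theorem 3.2.* Let $C$ bound the expected cost on graphs with the degree bound of Lemma 4.1. We may assume $C\le n^2/100$. Halt the protocol after $n^2$ steps. This loses at most $0.01$ in success probability on those graphs, and the expected cost over the model is at most $C+n$.

Next, replace each reply by $O(\log n)$ copies, each flipped independently with probability $1/3$. The curator uses their majority. All majorities are correct except with probability $n^{-3}$, so the new transcript is within total variation $n^{-3}$ of a post-processing of the old one. The new protocol is soft and $(\varepsilon,\delta+(1+e^\varepsilon)n^{-3})$-LEDP. Since $e^\varepsilon\le n$, Theorem 3.4 gives
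$$\mathrm{KL}(P\|Q)=O\big(1+e^{4\varepsilon}q(C+n+\delta n^2)\log^2 n\big).$$

Under $P$, the set $T$ is enriched with probability at least $1/2$. Under $Q$, condition on $(V_+,\omega,\Pi)$, which fixes $T$. Because $w(1)=w(2)$, the nodes of $V_+$ still have type $2$ independently with probability $\beta/(1+\beta)$. By Chernoff, $T$ is enriched with probability at most $e^{-\beta^3n/6}$.

Data processing gives $\mathrm{KL}(P\|Q)\ge\beta^3n/12-\ln2$. Substituting $q=C_0\zeta/(\beta^3n)$ finishes the proof. ∎

## 5 Degeneracy and Maximum Density

This section proves Theorem 3.3. Implied constants are absolute, and $o(1)$ refers to $D\to\infty$. Put
$$m=D^5,\qquad s=D/m,\qquad k=m^{14},\qquad \gamma=k^{-3},\qquad \ell=n/k^{13}.$$
Assume $n\ge k^{14}$, and consider a node-wise $1$-private protocol with expected cost at most $n^2/k^{20}$ on every forest. We show that it fails, so $c_1=1400$ suffices.

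We write $\mathbb E_u$ for the average over $u\in V$. A tuple held by a node stands for the list of its entries other than that node. All likelihoods are conditional on $\omega$.

### 5.1 Hard Instances

In the *null model* $P_0$, each node is independently a *hub* with probability $\gamma$, and otherwise a *spoke*. Let $\mathcal H$ be the set of hubs. Each hub draws a tuple of $k$ independent uniform spokes and is joined to them.

When $|\mathcal H|\le2\gamma n$, the expected number of cycles of length $2j$ is at most $(2\gamma n)^jn^j(2k/n)^{2j}=(8/k)^j$. So the graph is a forest with probability $1-o(1)$.

In the *planted model* $P_1$, we also choose independent uniform hubs $a_1,\dots,a_m,b_1,\dots,b_m$. If they are not distinct, we use the null model. Otherwise, we form a graph $J$ containing each edge $a_ib_j$ independently with probability $s$. The tuple of a chosen hub $v$ consists of $N_J(v)$ and $k-|N_J(v)|$ uniform spokes. With probability $1-o(1)$, the resulting graph has $D^*\ge D/4$.

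In either model, the graph is empty if there are no hubs or no spokes.

### 5.2 Likelihoods as Mixtures of Products

Fix a node $v$ and a history $\tau$ of positive likelihood. Let $\mu$ be the law on $V^k$ proportional to $f_v(\tau;\cdot)$. For $X\in V^j$, let $r(X)$ be the density of the first $j$ coordinates of $\mu$ with respect to the uniform law.

**Lemma 5.1.** There are a random tuple $Z$ of length less than $k$ and functions $g_Z:V\to[e^{-2},e^2]$ with $\mathbb E_ug_Z(u)=1$ and $\mathbb E_Zg_Z(u)=r(u)$ for which the following holds. Put $r'(X)=\mathbb E_Z\prod_ig_Z(X_i)$, and call $X$ *bad* if $r(X)<(1-m^{-2})r'(X)$. Then, for all $j\le m$,
$$\mathbb E_{X\in V^j}\big[r'(X)\mathbf 1(X\text{ bad})\big]\le m^{-4}.$$

*Proof.* Let $x\sim\mu$, which is exchangeable. By privacy, the law of one coordinate given any others has density in $[e^{-2},e^2]$. The entropies $h_t=H(x_{t+1}\mid x_1,\dots,x_t)$ are therefore nonincreasing and lie in $[\ln n-2,\ln n]$. Some $t\in\{0,m,\dots,k-m\}$ has $h_t-h_{t+m-1}\le2m/k$.

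Let $Z=(x_1,\dots,x_t)$, and let $g_Z$ be the conditional density of $x_{t+1}$. Given $Z$, compare the next $j$ coordinates with the product of their marginals. The expected divergence is $\sum_{i<j}(h_t-h_{t+i})\le2m^2/k$.

By Pinsker's inequality and convexity, the laws with densities $r$ and $r'$ on $V^j$ have total variation at most $m/\sqrt k=m^{-6}$. On bad tuples, $r'\le m^2(r'-r)$, which gives the claim. ∎

Badness does not depend on the order of $X$. Given a transcript, $r_v$ and $r'_v$ denote these functions for the history $\tau_v$.

### 5.3 Regular Executions

A *test* is the constant function $1$ or one of the functions
$$u\mapsto \frac{f_v(\tau;(X,u))}{f_v(\tau;X)},\qquad u\mapsto g_Z(u),\qquad u\mapsto g_Z(u)\mathbf 1\big((X,u)\text{ bad}\big).$$
Here $v$ is any node, $|\tau|\le\ell$, $|X|<k$, and $g_Z$ and badness refer to $(v,\tau)$. There are $\exp(O(\ell+k\log n))$ tests, all with values in $[0,e^2]$.

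In an execution of the null model, let $A_{uv}$ be the factor by which $f_u(\tau_u;\cdot)$ changes when $v$ is added to $N(u)$. For a hub $u$, let $R_{uv}$ be the factor when the last entry of its tuple is replaced by $v$. For a spoke $u$, set $R_{uv}=0$.

The execution is *regular* if $|\mathcal H|=(1\pm\gamma)\gamma n$ and, for every node $v$ and test $t$,
$$\mathbb E_u[A_{uv}t(u)]=\mathbb E_ut(u)\pm\gamma,\qquad \mathbb E_u[\gamma^{-1}R_{uv}t(u)]=\mathbb E_ut(u)\pm\gamma. \tag{1}$$

**Lemma 5.2.** An execution is regular with probability at least $1-\gamma^2$.

*Proof.* Fix $v$, and let $\chi_u=A_{uv}$ for all $u$, or $\chi_u=\gamma^{-1}R_{uv}$ for all $u$. These variables lie in $[0,e^2/\gamma]$. By Lemma 2.4 and the independent choice of hubs, $\mathbb E\prod_{u\in S}\chi_u=1$ for every set $S$.

Hoeffding's bound applies to such variables. Indeed, bound each exponential $e^{\theta_u\chi_u}$ by its chord and expand the product. The expectation is the same as for independent two-point variables of mean $1$.

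Each condition thus fails with probability $\exp(-\Omega(\gamma^4n))=\exp(-\Omega(n/k^{12}))$. This beats the union bound over nodes and tests. ∎

Let $L$ be the set of hubs whose histories have length at most $\ell$. The next lemma removes the spokes from the likelihood of these hubs.

**Lemma 5.3.** Fix a regular execution with transcript $\Pi$ and a set $S\subseteq L$ with $|S|\le2m$. Keep the tuples of the hubs outside $S$. For each $v\in S$, fix a tuple $X_v$ of length at most $k$ and an integer $j_v$ with $k-|X_v|\le j_v\le k$.

Discard the old edges at $S$, and let each $v\in S$ draw $j_v$ uniform spokes, which add $v$ to their lists. Give $v$ the tuple consisting of $X_v$ and the first $k-|X_v|$ of these spokes. Then the probability of $\Pi$ is
$$(1\pm O(1/k))\;\Gamma\prod_{v\in S}r_v(X_v),$$
where $\Gamma>0$ does not depend on the $X_v$ or $j_v$.

*Proof.* Fix all draws but one, and suppose that one is made by $v$. As a function of its value $u$, the probability of $\Pi$ is proportional to $t(u)A'_{uv}$. Here $t$ is a test with values in $[1/e,e]$, and $A'_{uv}\in[1/e,e]$ is the factor for adding $v$ to the current list of $u$.

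We have $A'_{uv}=A_{uv}$ unless $u$ is one of the at most $4mk$ spokes used by $S$, either originally or in the other draws. Hubs form an $O(\gamma)$ fraction of $V$, and $mk/n\le\gamma$. By (1), the average of $t(u)A'_{uv}$ over spokes is $(1\pm O(\gamma))\mathbb E_ut(u)$.

At this multiplicative cost, we may therefore draw $u$ uniformly from $V$ and leave its list unchanged. Doing so for all of the at most $2mk$ draws costs a factor $1\pm O(1/k)$. Afterwards the probability factorizes, and $v$ contributes $r_v(X_v)\,\mathbb E_{x\in V^k}f_v(\tau_v;x)$. ∎

Call $(\omega,\mathcal H,\Pi)$ *typical* if the cost is at most $100n^2/k^{20}$ and the execution is regular with conditional probability at least $1-\gamma$. By Markov's inequality, the triple is typical with probability at least $0.99-o(1)$ under $P_0$. For a typical triple, $|\mathcal H\setminus L|\le100n/k^7=O(\gamma|\mathcal H|)$.

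**Lemma 5.4.** For a typical triple, every planted graph $J$ on $2m$ distinct nodes of $L$ satisfies
$$P_1(\Pi\mid\omega,\mathcal H,J)\ge(1-o(1))\,P_0(\Pi\mid\omega,\mathcal H)\prod_{v\in V(J)}r_v(N_J(v)). \tag{2}$$
Moreover, for every node $v$ and test $t$,
$$\mathbb E_{u\in L}[r_u(v)t(u)]=\mathbb E_ut(u)\pm O(1/k). \tag{3}$$

*Proof.* For (2), take $S=V(J)$ in Lemma 5.3. Compare $X_v=N_J(v)$ and $j_v=k-|X_v|$ with empty $X_v$ and $j_v=k$. Then sum over the tuples outside $S$ that extend to a regular execution.

For (3), take $S=\{u\}$ and $j_u=k$, and compare $X_u=(v)$ with the empty tuple. The ratio of the two probabilities is the conditional mean of $R_{uv}$, given the triple and the other hubs' tuples. This ratio is $r_u(v)\pm O(1/k)$ whenever those tuples extend to a regular execution. Hence, for $u\in L$,
$$\mathbb E[R_{uv}\mid\omega,\mathcal H,\Pi]=r_u(v)\pm O(1/k).$$
Now take conditional expectations in the second part of (1). ∎

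### 5.4 Planting a Dense Subgraph

**Lemma 5.5.** Fix a typical triple. Choose the $2m$ planted nodes independently and uniformly from $L$, and draw $J$ as before. Then
$$\mathbb E\Big[\mathbf 1(\text{the nodes are distinct})\prod_{v\in V(J)}r_v(N_J(v))\Big]\ge0.99-o(1).$$

*Proof.* A random *label* $\alpha=(v,Z)$ consists of a uniform $v\in L$ and a sample $Z$ from Lemma 5.1 for $(v,\tau_v)$. Write $g_\alpha$ for the corresponding function. For labels $\alpha,\alpha'$ with nodes $v,v'$, put
$$K(\alpha,\alpha')=g_\alpha(v')\,g_{\alpha'}(v)\in[e^{-4},e^4].$$
Give the $2m$ positions independent labels. Call the outcome *clean* if the nodes are distinct and no $N_J(v)$ is bad for $v$. By the definitions of $r'$ and badness, the quantity in the lemma is at least
$$(1-m^{-2})^{2m}\;\mathbb E\Big[\mathbf 1(\text{clean})\prod_{\alpha\alpha'\in E(J)}K(\alpha,\alpha')\Big]. \tag{4}$$

*Weight of bad neighborhoods.* Fix $\alpha=(v,Z)$. Weighting a random label $\alpha'$ by $K(\alpha,\alpha')$ gives each node $u\in L$ mass $g_\alpha(u)r_u(v)/|L|$. By (3), the total mass is
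$$\mathbb E_{\alpha'}K(\alpha,\alpha')=1\pm O(1/k). \tag{5}$$
Also by (3), this measure agrees with $g_\alpha(u)/n$ to within $O(1/k)$ on every set $\{u:(X,u)\text{ is bad for }v\}$.

For $j$ independent labels $\alpha_1,\dots,\alpha_j$, let $B_j(\alpha)$ be the expectation of $\prod_iK(\alpha,\alpha_i)$ times the indicator that their nodes form a bad tuple for $v$. Switch the $j$ coordinates to the measure $g_\alpha(u)/n$ one at a time, and apply Lemma 5.1. This gives $\mathbb EB_j(\alpha)\le m^{-4}+O(m/k)$. Thus $B=\sum_{j\le m}B_j$ satisfies $\mathbb EB(\alpha)=O(m^{-3})$.

*Balanced labels.* Let $\mathbf a=(\alpha_1,\dots,\alpha_m)$ be the labels of the left side, and put
$$\Phi_{\mathbf a}(\alpha)=\prod_{i\le m}\big(1-s+sK(\alpha_i,\alpha)\big).$$
By (5), $\mathbb E\Phi=1\pm O(D/k)$ and $\mathbb E\Phi^2\le2$. Call $\alpha$ *balanced* if $|\ln\Phi_{\mathbf a}(\alpha)|\le1/D$.

For fixed $\alpha$, the logarithm is a sum of $m$ independent terms of size $O(s)$, with total mean $O(D/k+D^2/m)$. By Hoeffding, $\alpha$ is unbalanced with probability $e^{-\Omega(m/D^4)}=e^{-\Omega(D)}$. Put
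$$z_{\mathbf a}=\mathbb E_\alpha[\Phi_{\mathbf a}(\alpha)\mathbf 1(\alpha\text{ balanced})].$$
Then $z_{\mathbf a}\le2$, and Cauchy–Schwarz gives $\mathbb Ez_{\mathbf a}\ge1-O(m^{-2})$.

Let $\mathcal A_0$ consist of those $\mathbf a$ for which a random label is unbalanced with probability at most $1/D$. Its complement has probability at most $De^{-\Omega(D)}$. On $\mathcal A_0$, we have $z_{\mathbf a}=1\pm O(1/D)$.

*Reweighting the right side.* Fix $\mathbf a\in\mathcal A_0$. Reweight the label $\alpha$ and neighborhood $N\subseteq[m]$ of each right position by
$$z_{\mathbf a}^{-1}\,\mathbf 1(\alpha\text{ balanced})\prod_{i\in N}K(\alpha_i,\alpha).$$
This defines a probability law under which the right positions are independent. Let $p_{\mathbf a}$ be its probability of an unclean outcome. Conditioned on $\mathbf a$, the expectation in (4) is at least $z_{\mathbf a}^m(1-p_{\mathbf a})$. An outcome can be unclean in three ways.

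- *Two nodes coincide.* Reweighted labels have density $O(1)$, so this contributes $O(m^2/|L|)$ to $\mathbb E[\mathbf 1_{\mathcal A_0}p_{\mathbf a}]$.
- *A right position has a bad neighborhood.* Since $z_{\mathbf a}\ge1/2$, each position contributes at most $2\,\mathbb EB$.
- *Left position $i$ has a bad neighborhood.* A right position is adjacent to $i$ and has label $\alpha$ with density $(1\pm O(1/D))\,sK(\alpha_i,\alpha)\mathbf 1(\alpha\text{ balanced})$. By (5), it is adjacent with probability $s\pm O(s/D)$. So the probability of a bad neighborhood is at most
$$\sum_j\binom mj\big(s+O(s/D)\big)^j\big(1-s+O(s/D)\big)^{m-j}B_j(\alpha_i)=O(B(\alpha_i)),$$
where we used $ms/D=1$.

In total, $\mathbb E[\mathbf 1_{\mathcal A_0}p_{\mathbf a}]=O(m^{-2})$. The set $\mathcal A=\{\mathbf a\in\mathcal A_0:p_{\mathbf a}\le0.01\}$ therefore has probability $1-O(m^{-2})$. By Jensen's inequality, the expectation in (4) is at least
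$$0.99\,\mathbb E[\mathbf 1_{\mathcal A}z_{\mathbf a}^m]\ge0.99\,\big(\mathbb E[\mathbf 1_{\mathcal A}z_{\mathbf a}]\big)^m\ge0.99\,(1-O(m^{-2}))^m.\qquad∎$$

*Proof of Theorem 3.3.* For a typical triple, $2m$ uniform hubs all lie in $L$ with probability $1-O(m\gamma)$. By (2) and Lemma 5.5,
$$P_1(\Pi\mid\omega,\mathcal H)\ge(0.99-o(1))\,P_0(\Pi\mid\omega,\mathcal H).$$
The two laws of $(\omega,\Pi)$ thus have total variation at most $0.02+o(1)$. A correct protocol would make this distance at least $1/3-o(1)$. ∎

## 6 Decoupling from Local Edge Privacy

This section proves Theorem 3.4. Put
$$\kappa=2e^\varepsilon,\qquad\lambda=4\kappa^2,\qquad M=C+n+\delta n^2.$$
Every reply has conditional probability at least $1/3$ under $Q$, so $\mathrm{KL}(P\|Q)\le C\ln3$. We may therefore assume $\lambda^2q\le1/4$.

### 6.1 Exposed Pairs

For an ordered pair $(i,j)$, consider the evolving ratio
$$F_{ij}=\frac{f_i(\tau_i;N(i)\cup\{j\})}{f_i(\tau_i;N(i)\setminus\{j\})}.$$
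The pair is *exposed* if $F_{ij}$ ever exceeds $\lambda$.

**Lemma 6.1.** Under $P$, the expected number of exposed pairs is $O(M)$. The expected number of exposed pairs that are edges is $O(e^\varepsilon qM)$.

*Proof.* Fix $G$ and a non-edge $ij$. The product $F_{ij}F_{ji}$ is the likelihood ratio of the current transcript under $G+ij$ and $G$. Say that $ij$ *fails* if this product ever leaves $[1/\kappa,\kappa]$.

An upward exit is at least $\kappa$ times as likely under $G+ij$ as under $G$. A downward exit is at least $\kappa$ times as likely under $G$ as under $G+ij$. By privacy, their probabilities under $G$ are at most $\delta$ and $2\delta$.

Now fix $j$ and $\omega$. Among the non-neighbors $i$ of $j$, let $E$ contain those for which $F_{ji}$ ever drops below $1/(4\kappa)$. Let $B$ contain those for which $F_{ij}$ ever reaches $4$. Unless $ij$ fails, exposure of $(i,j)$ implies $i\in E$, and $i\in E$ implies $i\in B$.

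By Lemma 2.4 and Markov's inequality, $\Pr[A\subseteq B]\le4^{-|A|}$ for every fixed $A$. Summing over subsets gives $\mathbb E\,2^{|A\cap B|}\le(5/4)^{|A|}$.

The set $E$ is determined by $\tau_j$, and $\sum_\tau8^{-|\tau|}=2$ over all strings on four symbols. Therefore
$$\mathbb E\big[8^{-|\tau_j|}\,2^{|E\cap B|}\,(4/5)^{|E|}\big]\le2.$$
By Jensen's inequality,
$$\mathbb E|E\cap B|\le1+3\,\mathbb E|\tau_j|+\tfrac13\mathbb E|E|.$$
Averaging over $\omega$, we also have $\mathbb E|E\setminus B|\le3\delta n$. So $\mathbb E|E|=O(1+\mathbb E|\tau_j|+\delta n)$. Summing over $j$ and averaging over $G$ bounds the expected number of exposed non-edges by $O(M)$.

Finally, fix the types and the graph outside $ij$. Exposure of $(i,j)$ is the same transcript event whether or not the edge is present. By privacy and $q\le1/2$,
$$\Pr[\text{edge and exposed}]\le q\big(2e^\varepsilon\Pr[\text{non-edge and exposed}]+\delta\big).$$
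Summing over pairs completes the proof. ∎

### 6.2 A Two-Party Inequality

**Lemma 6.2.** Let $X\le Y$ be bits, and let $U$ be a finite random variable. Suppose $\Pr[X=1\mid U]\le\theta\Pr[Y=1\mid U]$ always, where $\theta\le1/2$.

- If $U-Y-X$ is a Markov chain, then $I(U;X)\le2\theta I(U;Y\mid X)$.
- If $U-X-Y$ is a Markov chain, then $I(U;Y)\le2\theta I(U;X\mid Y)$.

*Proof.* Let $x=\Pr[X=1\mid U]$ and $y=\Pr[Y=1\mid U]$, and let $h$ be the binary entropy. The case of constant $Y$ is trivial.

In the first case, $x=ry$ for a constant $r\le\theta$. The second derivative of $h(ry)$ in $y$ has magnitude $r/(y(1-ry))\le\theta|h''(y)|$. So $\theta h(y)-h(x)$ is concave, and Jensen gives $I(U;X)\le\theta I(U;Y)$.

In the second case, $1-y=r(1-x)$ for a constant $r\le1$. Where $x\le\theta y$, the second derivative of $h(y)$ in $x$ has magnitude $r/(y(1-x))\le\theta|h''(x)|$. Jensen gives $I(U;Y)\le\theta I(U;X)$.

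To conclude, use $I(U;Y)=I(U;X)+I(U;Y\mid X)$ in the first case, and the symmetric identity in the second. ∎

Now let Alice hold $X$ and Bob hold $Y$. The pairs of bits $(X_u,Y_u)$ are independent, with $X_u\le Y_u$ and $\Pr[X_u=1]=s\Pr[Y_u=1]$.

A finite private-coin protocol produces a transcript $\xi$ with probability $a(\xi;X)b(\xi;Y)$, where $a$ and $b$ multiply the probabilities of each party's messages. Let $T_u$ be the first time $t$ at which
$$X_u=1\quad\text{and}\quad a(\xi_{\le t};X)>\lambda\,a(\xi_{\le t};X^{u\leftarrow0}).$$
Here $X^{u\leftarrow0}$ is $X$ with coordinate $u$ set to zero. Put $T_u=0$ if there is no such time.

**Lemma 6.3.** If $\theta=\lambda s\le1/2$, then
$$I(X;\xi)-I(X;\xi\mid Y)\le4\theta H(\xi)+4\sum_uH(T_u).$$

*Proof.* Put $W_u=(X_{<u},Y_{>u})$. The chain rule and independence of the pairs give
$$I(X;\xi)\le\sum_uI(X_u;\xi\mid W_u),$$
$$I(X;\xi\mid Y)\ge\sum_uI(X_u;\xi\mid Y_u,W_u),\qquad I(Y;\xi\mid X)\ge\sum_uI(Y_u;\xi\mid X_u,W_u).$$
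Each of the last two sums is at most $H(\xi)$. It therefore suffices to show
$$I(X_u;\xi\mid W_u)-I(X_u;\xi\mid Y_u,W_u)\le4H(T_u)+2\theta\big[I(X_u;\xi\mid Y_u,W_u)+I(Y_u;\xi\mid X_u,W_u)\big]. \tag{6}$$

Insert the flag $\mathbf 1(T_u=t)$ just before message $t$. The refined transcript is equivalent to $(\xi,T_u)$. Using it lowers the left side of (6) by at most $H(T_u)$. Expand the refined left side by the chain rule. The flags contribute at most $H(T_u)$ in total.

Consider a message $U$. Given $W_u$, the joint law of $X_u$, $Y_u$, and the refined transcript through $U$ has the form
$$\Pr[X_u=x,Y_u=y]\,A(x)\,B(y).$$
Here $A$ averages $a$, times the indicator that the flags match, over $X_{>u}$. Similarly, $B$ averages $b$ over $Y_{<u}$. Only the speaker's factor depends on the value of $U$. Given the past, we thus have $U-X_u-Y_u$ if Alice speaks, and $U-Y_u-X_u$ if Bob speaks.

If a flag has been raised, then $X_u=Y_u=1$ and the message contributes nothing. Otherwise $A(1)\le\lambda A(0)$. Given $Y_u=1$, the posterior probability of $X_u=1$ is then at most $\lambda s/(\lambda s+1-s)\le\theta$.

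Conditioned on the past, the message contributes $I(U;Y_u)$ if Alice speaks and $I(U;X_u)$ if Bob speaks. By Lemma 6.2 and the chain rule, all messages together contribute at most
$$2\theta\big[I(X_u;\xi,T_u\mid Y_u,W_u)+I(Y_u;\xi,T_u\mid X_u,W_u)\big].$$
Removing $T_u$ costs at most $4\theta H(T_u)\le2H(T_u)$. This proves (6). ∎

### 6.3 Simulating the Other Nodes

Fix $\omega$, a node $v$, and its type $\sigma_v$. Put $s=2\lambda q$, so that $\lambda s\le1/2$.

Generate the edges at $v$ in two stages. First set $Y_u=1$ with probability $W(\sigma_u,\sigma_v)/s$. Then, if $Y_u=1$, include the edge $uv$ with probability $s$. Let $X_u$ indicate this edge. The pairs $(X_u,Y_u)$ are as in Lemma 6.3, and
$$p_u:=\Pr[Y_u=1\mid X_u=0,\sigma_u]\le q/s=1/(2\lambda).$$

**Lemma 6.4.** Alice, holding $X$, and Bob, holding $Y$, can generate the types, graph, and transcript with exactly their true joint law. Bob sees the types and the transcript as it is produced. The parties exchange only the history $\tau_v$, a halting symbol, and the name $u$ and bit $X_u$ for each exposed pair $(u,v)$.

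*Proof.* Alice plays $v$. Bob samples the other types given $Y$, samples the edges not touching $v$, and plays the curator. This is valid because $X$ is independent of those types given $Y$.

For $u\ne v$, let $h_1$ and $h_0$ be the likelihoods of its history with and without the edge $uv$. Bob knows both functions. Until $(u,v)$ is exposed, he generates the replies of $u$ according to the likelihood
$$h_1\quad\text{if }Y_u=1,\qquad\qquad \frac{h_0-p_uh_1}{1-p_u}\quad\text{if }Y_u=0.$$
Softness gives $h_1/h_0\le2\lambda$ up to and including the exposing step, so the second function is nonnegative. It equals $1$ on the empty history, is unchanged by deliveries, and splits additively over replies. It therefore defines a valid strategy.

On exposure, Bob asks Alice for $X_u$ and afterwards runs $u$ on its true list.

Given the types and the graph, the $Y_u$ are independent. Averaging the displayed likelihood over $Y_u$ gives $h_1$ if $X_u=1$ and $h_0$ if $X_u=0$. Hence every transcript has its true probability. ∎

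*Proof of Theorem 3.4.* Let $\bar f_v(\tau)$ be the average of $f_v(\tau;\cdot)$ over the fake list of $v$. Then $Q(\Pi\mid\sigma,\omega)=\prod_v\bar f_v(\tau_v)$. Writing $\Pi_t$ for step $t$, we obtain $\mathrm{KL}(P\|Q)=\sum_v\mathbb E\Delta_v$, where
$$\Delta_v=\mathbb E\Big[-\ln\bar f_v(\tau_v)+\sum_{t:\ v\text{ replies}}\ln P(\Pi_t\mid\sigma,\omega,\Pi_{<t})\ \Big|\ \omega,\sigma_v\Big].$$

Fix $\omega$ and $\sigma_v$, and run the simulation of Lemma 6.4 with two-party transcript $\xi$. Alice's likelihood $a(\xi;X)$ is $f_v(\tau_v;X)$ times the indicator that $X$ agrees with the disclosed bits.

Given Bob's whole view, Alice's next message has law $\Pr[\,\cdot\mid Y,\xi_{<t}]$. By Gibbs' inequality, substituting this law for $P(\cdot\mid\sigma,\omega,\Pi_{<t})$ can only increase $\Delta_v$.

Summed over all of Alice's messages, the expected logarithms of these probabilities equal $\mathbb E\ln f_v(\tau_v;X)-I(X;\xi\mid Y)$. Let $-R$ be the part of this sum due to the disclosed bits. Then
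$$\Delta_v\le\mathbb E\ln\frac{f_v(\tau_v;X)}{\bar f_v(\tau_v)}-I(X;\xi\mid Y)+R\le I(X;\xi)-I(X;\xi\mid Y)+R.$$
The last step is Gibbs' inequality again. It applies because $X$ has the law of the fake list, so $x\mapsto\Pr[X=x]f_v(\tau_v;x)/\bar f_v(\tau_v)$ is a probability distribution. Lemma 6.3 now gives
$$\Delta_v\le8\lambda^2q\,H(\xi)+4\sum_uH(T_u)+R. \tag{7}$$

Let $x_v$ be the expected number of exposed pairs involving $v$, and let $y_v$ be the expected number of those that are edges. Encoding $\xi$ directly gives
$$H(\xi)=O(1+\mathbb E|\tau_v|+x_v\log n).$$

A disclosed bit equals $1$ only if $(u,v)$ is an exposed edge. Likewise, $T_u\ne0$ only if $uv$ is an edge and $(u,v)$ or $(v,u)$ is exposed. Each of these variables has $O(n^3)$ possible values. Bound its entropy by its cross-entropy against a law with mass $1-n^{-2}$ at zero and the rest spread uniformly. This gives
$$R+\sum_uH(T_u)=O(y_v\log n+1/n).$$

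Sum (7) over $v$, average over $\omega$ and the types, and apply Lemma 6.1. Since $\lambda^2=O(e^{4\varepsilon})$, we obtain $\mathrm{KL}(P\|Q)=O(1+e^{4\varepsilon}qM\log n)$. ∎
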